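\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Quantum Leakage versus Quantum Communication for Boolean Functions in the SMP Model: The Optimal Exponent is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a compression theorem for the quantum simultaneous message passing (SMP) model without shared resources. Any two-player protocol with a one-bit output that leaks $k\geq1$ bits of Holevo information can be simulated, up to any constant additional error on every input, with $O(k^2)$ qubits. The simulation uses neither entanglement nor shared randomness, and its cost does not depend on the input length. We also prove that the exponent two is optimal: there are total Boolean functions with quantum leakage $O(k)$ that require $k^{2-o(1)}$ qubits, even when amortized over many instances. For these functions, quantum messages give an almost quadratic advantage in leakage but only a $k^{o(1)}$ advantage in communication. It follows that, for Boolean functions at bounded error, entanglement between each player and the referee saves at most a quadratic amount of communication, again with optimal exponent. The compression replaces the messages by Gibbs states whose purifications all lie close to one small subspace. The lower bound uses a multiparty discrepancy estimate for commuting involutions.
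\end{abstract}

\section{Introduction}

In the simultaneous message passing (SMP) model, Alice holds $x$, Bob holds $y$, and a referee must output $f(x,y)$ after receiving one message from each of them. A protocol has two natural costs. Its communication is the size of the messages, and its information leakage is the amount of information about the inputs that the messages contain.

For classical protocols the two costs are essentially the same. Building on Refs.~\cite{CSWY01,JK09,HJMR10}, Arrazola and Touchette~\cite{AT16} showed that the optimal leakage agrees with average length communication up to a logarithmic additive term, and that it equals amortized communication. Their motivation came from quantum fingerprinting~\cite{BCWW01}. Optical fingerprinting protocols~\cite{AL14,LL18} send a very large number of signals, so their advantage over classical protocols is measured by leakage.

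This raises the same question on the quantum side. Does small quantum leakage imply small quantum communication, or can large quantum messages compute privately what short quantum messages cannot compute at all? If each player shares unlimited entanglement with the referee, the messages can be compressed to their leakage~\cite{JRS05,JK09}. The classical argument finishes by removing shared randomness with Newman's theorem~\cite{New91}, and this step has had no quantum counterpart. Jain and Klauck~\cite{JK09} left open both the relation between the assisted and unassisted models and the direct sum problem for the unassisted one. There are reasons to expect a large gap. Quantum states carrying little information can be incompressible without entanglement~\cite{JRS03,BN20}, and Anselm, Kundu, Lalonde and Nayak~\cite{AKLN26} recently proved that entanglement saves an exponential amount of communication in the one-way model.

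We show that for Boolean functions in the SMP model the gap is polynomial, and we determine its exponent. If Alice leaks $a$ bits and Bob leaks $b$ bits, then at constant additional error they can instead send pure states of $O((a+1)(b+1))$ qubits, with no shared resource. The new messages need not be close to the old ones, which is how we avoid the incompressibility results. Conversely, we construct total functions with quantum leakage $O(k)$ and amortized quantum communication $k^{2-o(1)}$. Thus the identity between leakage and amortized communication fails for unassisted quantum protocols, by almost the largest amount that our upper bound permits.

To our knowledge, no polynomial upper bound on unassisted SMP communication in terms of quantum leakage was known. Our results settle the first question of Jain and Klauck for Boolean functions, up to an $o(1)$ in the exponent. For their second question we obtain a bound that is linear in the number of instances and loses a square root in the single-instance complexity.

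\paragraph{Organization} Section~\ref{sec:prelim} fixes the communication models, and Section~\ref{sec:leak} defines quantum leakage. Sections~\ref{sec:upper} and~\ref{sec:lower} state the two theorems and derive them from a series of lemmata. Section~\ref{sec:conn} gives their consequences. The lemmata are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Input sets $X,Y$ are finite and Hilbert spaces have finite dimension. A Boolean function may be partial unless it is called total. Logarithms are in base $2$, except for $\ln$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. A complex function is \emph{$1$-bounded} if its modulus is at most $1$. For a vector of signs $z$, we write $\chi_S(z)=\prod_{i\in S}z_i$.

\subsection{No Shared Resources}

A protocol $\Pi=(\rho_x,\sigma_y,M)$ consists of states $\rho_x$ on a space $A$, states $\sigma_y$ on a space $B$, and an operator $0\leq M\leq I$ on $A\otimes B$. The referee outputs $1$ with probability
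\begin{align}
p_\Pi(x,y)=\Tr M(\rho_x\otimes\sigma_y).
\end{align}
The communication cost is $\lceil\log\dim A\rceil+\lceil\log\dim B\rceil$. We denote by $QCC(f,\epsilon)$ the least cost of a protocol that errs with probability at most $\epsilon$ on every input in the domain of $f$.

\subsection{Entanglement with the Referee}

In the assisted model, Alice and the referee share an arbitrary state, and Bob and the referee share a second, independent state. Only the transmitted qubits are counted, and the resulting complexity is $QCC_{ref}(f,\epsilon)$. Alice and Bob share nothing with each other. This is the quantum version of the shared randomness model of Ref.~\cite{AT16}.

\subsection{Many Instances}

In the task $f^L$, the players receive $L$ inputs each and the referee outputs $L$ bits. For every pair of input tuples and every $l$ such that $(x_l,y_l)$ is in the domain of $f$, the $l$-th bit must be wrong with probability at most $\epsilon$. The amortized complexity without shared resources is
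\begin{align}
AQCC(f,\epsilon)=\inf_{L\geq1}\frac{QCC(f^L,\epsilon)}{L}.
\end{align}

\section{Quantum Information Leakage in the SMP Model}\label{sec:leak}

\subsection{Information Leakage and Compression}

The \emph{capacity} of a family $(\rho_x)_{x\in X}$ is the maximum of the Holevo information $I(X;A)$ over all distributions on $X$. Worst-case compression with entanglement~\cite{JRS05,JK09} rests on two facts, which we also use.

\begin{lemma}[\cite{SW01}]\label{lem:radius}
The capacity of $(\rho_x)$ equals $\min_\rho\max_xD(\rho_x\|\rho)$, where $\rho$ ranges over states.
\end{lemma}

\begin{lemma}[Substate theorem~\cite{JRS09,JN12}]\label{lem:substate}
If $D(\sigma'\|\sigma)\leq b$ and $0<\delta\leq\frac12$, there is a state $\tilde\sigma$ with $\frac12\|\tilde\sigma-\sigma'\|_1\leq\delta$ and $\tilde\sigma\leq2^{1+(b+1)/\delta^2}\sigma$.
\end{lemma}

This form follows from Theorem~1 of Ref.~\cite{JN12} with fidelity parameter $\delta^2$, because the observational divergence is at most the relative entropy plus one.

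\subsection{Definition of Quantum Information Leakage}

We use the quantum form of the definition in Ref.~\cite{AT16}, as in Ref.~\cite{LL18}.

\begin{definition}
The leakage of $\Pi$ is $QIL(\Pi)=\max_\mu I(XY;AB)$, where $\mu$ ranges over distributions on $X\times Y$. The leakage $QIL(f,\epsilon)$ is the infimum of $QIL(\Pi)$ over protocols computing $f$ with error $\epsilon$.
\end{definition}

No bound is placed on the dimension of the messages in this infimum.

\subsection{Link Between Complexities}

The next lemma collects standard facts, which are implicit in Ref.~\cite{JK09}. Appendix~\ref{app:links} gives a proof for completeness.

\begin{lemma}\label{lem:links}
If Alice's and Bob's messages have capacities $a$ and $b$, then $QIL(\Pi)=a+b$. For every Boolean function $f$ and every $\epsilon$,
\begin{align*}
QIL(f,\epsilon)\leq AQCC(f,\epsilon)\leq QCC(f,\epsilon),\qquad QIL(f,\epsilon)\leq2\,QCC_{ref}(f,\epsilon).
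\end{align*}
\end{lemma}

\section{Communication Upper Bound}\label{sec:upper}

Our first theorem bounds communication in terms of leakage.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be a protocol with a one-bit output whose messages have capacities $a$ and $b$, and let $0<\delta<1$. There is a protocol $\Pi'$ without shared resources, whose messages are pure states of
\begin{align*}
O\big((a+1)(b+1)/\delta^3\big)
\end{align*}
qubits, such that $|p_{\Pi'}(x,y)-p_\Pi(x,y)|\leq\delta$ for all $x,y$. In particular, for every Boolean function $f$,
\begin{align*}
QCC(f,\epsilon+\delta)=O\big((QIL(f,\epsilon)+1)^2/\delta^3\big).
\end{align*}
The implied constants are universal.
\end{theorem}

\subsection{Sketch of Proof}

Each input of Bob induces an observable on Alice's message, and only the expectations of these observables have to be preserved. We first replace Alice's message by a Gibbs state that approximately preserves them. Its Hamiltonian is a fixed one, perturbed by a combination of Bob's observables of strength $O(a)$. Its purification is therefore well approximated by products of $O(a)$ of these observables, interleaved with fixed operators.

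There may be a huge number of such products. However, every one of Bob's observables comes from the \emph{same} operator $M$. As a result, the products of length $j$ with a given interleaving are images of vectors of norm $2^{O(jb)}$ under one linear map of Hilbert--Schmidt norm at most one. Discarding small singular values leaves a subspace of dimension $2^{O(ab)}$ that serves for all inputs. This step has no analogue in the one-way model, where Bob chooses his measurement freely.

The product form of the bound is familiar from Babai and Kimmel~\cite{BK97}, and from Aaronson~\cite{Aar05} and Gavinsky, Regev and de Wolf~\cite{GRW08} when one message is classical. Approximating a state against a family of tests by a Gibbs state, and then by a low-degree polynomial, is a technique of Lee, Raghavendra and Steurer~\cite{LRS15}. The expansion we use for the purification is the finite-dimensional case of Araki's~\cite{Ara73}. The new ingredient is the common subspace of Lemma~\ref{lem:subspace}.

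\subsection{Statement of Lemmata}

The proofs are in Appendix~\ref{app:upper}. Given an invertible state $\rho$ on $A$ and $\lambda>0$, define for Hermitian $H$
\begin{align}
\tau_H=\frac{\exp(\ln\rho+\lambda H)}{\Tr\exp(\ln\rho+\lambda H)}.
\end{align}
Let $A'$ be a copy of $A$. Distances between vectors are Euclidean.

\begin{lemma}\label{lem:gibbs}
Let $\cH=-\cH$ be a nonempty compact convex set of Hermitian operators. For every state $\rho'$ with $D(\rho'\|\rho)\leq a$, there is $H\in\cH$ such that
\begin{align*}
D(\tau_H\|\rho)\leq a\qquad\text{and}\qquad|\Tr H'(\tau_H-\rho')|\leq a/\lambda\quad\text{for all }H'\in\cH.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:subspace}
Let $\rho,\sigma$ be invertible states on $A,B$, let $0\leq M\leq I$, and let $K,\lambda\geq2$. Put
\begin{align}\label{eq:H}
\cH=\big\{\Tr_B[M(I\otimes\xi)]\;:\;-K\sigma\leq\xi\leq K\sigma,\ \|\xi\|_1\leq1\big\}.
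\end{align}
There is a subspace $\cK\subseteq A\otimes A'$ with $\log\dim\cK=O(\lambda\log K)$ such that, for every $H\in\cH$, the state $\tau_H$ has a purification within distance $2^{1-\lambda}$ of $\cK$.
\end{lemma}

Together with the substate theorem, these two lemmata compress one player.

\begin{lemma}\label{lem:one}
Let $(\rho_x,\sigma_y,M)$ have capacities at most $a$ and $b$, and let $0<\delta\leq\frac12$. There are states $\tau_x$ on $A$ and a subspace $\cK\subseteq A\otimes A'$ with $\log\dim\cK=O((a+1)(b+1)/\delta^3)$ such that:
\begin{enumerate}
\item the family $(\tau_x)$ has capacity at most $a$;
\item $|\Tr M((\tau_x-\rho_x)\otimes\sigma_y)|\leq3\delta$ for all $x,y$;
\item each $\tau_x$ has a purification within distance $\delta$ of $\cK$.
\end{enumerate}
\end{lemma}

To prove Theorem~\ref{thm:upper}, apply Lemma~\ref{lem:one} to Alice with accuracy $\delta/8$. By item~1, the protocol $(\tau_x,\sigma_y,M)$ still has capacities at most $a$ and $b$. Apply the lemma to this protocol with the players exchanged. The two replacements change each acceptance probability by at most $6\delta/8$.

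Each player now sends the normalized projection of their purification onto their subspace. This changes each purification by at most $\delta/8$ in trace distance. The referee embeds the two messages in $A\otimes A'$ and $B\otimes B'$, discards $A'$ and $B'$, and measures $M$. The total change is at most $\delta$, as claimed.

\section{Communication Lower Bound}\label{sec:lower}

Our second theorem shows that the exponent cannot be lowered.

\begin{theorem}\label{thm:lower}
There are total Boolean functions $f_c$ and integers $k=k_c\to\infty$ such that, for every fixed $0<\epsilon<\frac12$,
\begin{align*}
QIL(f_c,\epsilon)=O(k),\qquad QCC_{ref}(f_c,\epsilon)=O(k),\qquad AQCC(f_c,\epsilon)\geq\frac{k^2}{2^{O((\log k)^{2/3})}}.
\end{align*}
The assisted protocol uses classical messages, and $f_c$ has a deterministic classical protocol of cost at most $k^2$. The lower bound holds even if all three parties share randomness. The implied constants depend only on $\epsilon$.
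\end{theorem}

\subsection{Sketch of Proof}

We use membership in a small subgroup of a large group. This problem, with its entanglement-assisted upper bound, was introduced in Ref.~\cite{AKLN26}, and the underlying test on coset states is due to Watrous~\cite{Wat00}. A one-way separation does not suffice here, because Bob's leakage also counts. We need instances in which Alice's unassisted message is almost as long as Bob's entire input, while her leakage is much smaller. We then give Alice many such instances and let Bob select one.

A hard subgroup has $cr$ commuting generators, arranged in $c$ lists of length $r$, so it costs Alice only $O(cr)$ bits of leakage. Bob asks for the central sign of a product of one generator from each list. There are $r^c$ such products. We choose the ambient group so that their signs look independent to any measurements on a small Hilbert space. The main step shows that no sign convention on the group correlates with a polynomial of degree less than $c$ on a random commuting family. It is an induction in which two commuting Pauli operators are traded for the centre of the Pauli group.

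To finish, we ask all $r^c$ questions in lexicographic order. This indexing, and the reduction to multiparty discrepancy, follow the pseudorandom generator of Babai, Nisan and Szegedy~\cite{BNS92}. Our estimate for the Pauli group is an instance of Gowers's mixing argument~\cite{Gow08}.

\subsection{Statement of Lemmata}

The proofs are in Appendix~\ref{app:lower}. Let $T_d$ be the group of invertible matrices of size $256^{d-1}$ over $\mathbb{F}_3$. A function on $T_d^n$ is \emph{odd} if it changes sign whenever any one of its $n$ arguments is multiplied by $-I$.

A \emph{$d$-cube} is a tuple $(g,h_1,\ldots,h_d)$ of pairwise commuting matrices whose squares are $I$. Its vertices are $gh^\omega=gh_1^{\omega_1}\cdots h_d^{\omega_d}$ for $\omega\in\{0,1\}^d$. A distribution $\nu$ on $d$-cubes is \emph{$\theta$-cancelling} if, for every $n\geq0$ and all odd $1$-bounded functions $F_\omega$ of $n$ matrices,
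\begin{align}\label{eq:cancel}
\Big|\E_{(g,h)\sim\nu^{\otimes n}}\prod_{\omega\in\{0,1\}^d}F_\omega(gh^\omega)\Big|\leq(1-\theta)^n.
\end{align}
Products of $n$-tuples are taken coordinatewise.

\begin{lemma}\label{lem:cube}
For every $d\geq1$ there is a $16^{-d}$-cancelling distribution $\nu_d$ on $d$-cubes in $T_d$.
\end{lemma}

Fix $c\geq2$. Put $T=T_c$ and $\kappa=2^{-(c+1)^2-5c}$. Let $\cU$ be the distribution of the subgroup generated by the entries of a cube drawn from $\nu_c$.

\begin{lemma}\label{lem:disc}
Let $U=U_1\times\cdots\times U_n$, with the factors drawn independently from $\cU$. For every odd $1$-bounded function $F$ on $T^n$,
\begin{align*}
\E_U\sup_{\phi_1,\ldots,\phi_c}\Big|\E_{v_1,\ldots,v_c\in U}F(v_1\cdots v_c)\prod_{i=1}^c\phi_i(v_1,\ldots,v_c)\Big|\leq2^{-\kappa n},
\end{align*}
where the $v_i$ are independent and uniform, and each $\phi_i$ is $1$-bounded and does not depend on $v_i$.
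\end{lemma}

We can now define the function. For integers $r,q\geq2$, put $s=r^c$ and $m=32s/\kappa$. Let $G_0$ be the quotient of $T^m$ by the central subgroup of tuples $(\pm I,\ldots,\pm I)$ with an even number of minus signs. The tuples with an odd number of minus signs form a central element of order two in $G_0$, which we denote by $-1$. Let $G=G_0\times\mathbb{Z}_2^{cr}$.

\begin{definition}
In $SM_{c,r,q}$, Alice receives subgroups $\Gamma_1,\ldots,\Gamma_q$ of $G$, each of order at most $2^{cr}$. Bob receives $j\in[q]$ and $g\in G$. The value is $1$ if $g\in\Gamma_j$, and $0$ otherwise.
\end{definition}

\begin{lemma}\label{lem:protocol}
Let $k=qcr+\lceil\log(q|G|)\rceil$ and fix $0<\epsilon<\frac12$. Then $SM_{c,r,q}$ can be computed with error $\epsilon$ and leakage $O(k)$, and also with error $\epsilon$ and $O(k)$ classical bits given entanglement with the referee. It can be computed deterministically with $k^2$ bits.
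\end{lemma}

\begin{lemma}\label{lem:hard}
Fix $0<\epsilon<\frac12$ and suppose $qs\geq24$. In any protocol for $L$ instances of $SM_{c,r,q}$ with error $\epsilon$ per instance, with shared randomness but no entanglement, Alice sends
\begin{align*}
\Omega\Big(\frac{Lqs}{c\log(qs)}\Big)
\end{align*}
qubits. The implied constant depends only on $\epsilon$.
\end{lemma}

For Theorem~\ref{thm:lower}, take $r=2^{c^2}$, $q=s=2^{c^3}$ and $f_c=SM_{c,r,q}$. Since $\log|T|\leq2^{16c}$ and $m=s\,2^{O(c^2)}$, we have $s\leq k\leq s\,2^{O(c^2)}$. Lemma~\ref{lem:protocol} gives the upper bounds. Lemma~\ref{lem:hard} gives $\Omega(s^2/c^4)\geq k^2/2^{O(c^2)}$ qubits per instance, and $c^2\leq(\log k)^{2/3}$.

\section{Connection with Entanglement, Direct Sums and Quantum Advantage}\label{sec:conn}

In this section the error is $1/3$ and is omitted from the notation.

\begin{corollary}
For every Boolean function $f$ and every $L\geq1$,
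\begin{gather*}
QCC(f)=O\big(QIL(f)^2\big),\qquad QCC(f)=O\big(QCC_{ref}(f)^2\big),\\
QCC(f^L)=\Omega\big(L\sqrt{QCC(f)}\big).
\end{gather*}
In the first two bounds the exponent cannot be replaced by a smaller constant, even for total functions.
\end{corollary}

\begin{proof}
We may assume that $f$ is not constant. Fano's inequality, for the uniform distribution on one $0$-input and one $1$-input, gives $QIL(f)=\Omega(1)$. Theorem~\ref{thm:upper} with $\delta=1/15$, followed by a constant number of repetitions, gives the first bound. The other two follow from Lemma~\ref{lem:links}, and optimality follows from Theorem~\ref{thm:lower}.
\end{proof}

These results also bear on leakage as a benchmark for quantum advantage. On one hand, a Boolean function with polylogarithmic quantum leakage always has polylogarithmic quantum communication. An exponential advantage in leakage therefore implies a superpolynomial advantage in communication, whatever the size of the signals that achieve it.

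On the other hand, the two benchmarks differ. Lemmata~2, 4 and~6 of Ref.~\cite{AT16} turn a classical protocol of leakage $I$ into one with shared randomness, slightly larger error and communication $O(I+1)$. Theorem~\ref{thm:lower} applies to the resulting protocol. For $f_c$ we obtain the following costs, where the lower bound on quantum leakage comes from Theorem~\ref{thm:upper}.
\begin{center}
\begin{tabular}{l|cc}
 & Leakage & Communication\\ \hline
Classical & $k^{2-o(1)}$ & $k^{2-o(1)}$\\
Quantum & $k^{1-o(1)}$ & $k^{2-o(1)}$
\end{tabular}
\end{center}

\section{Conclusion}

For Boolean functions in the two-player SMP model at bounded error, unassisted quantum communication is at most quadratic in quantum leakage, and the exponent two is optimal. The same holds with leakage replaced by communication assisted by entanglement with the referee. Our compression theorem does not cover entanglement between Alice and Bob, or relations with long outputs. The full direct sum statement $QCC(f^L)=\Omega(L\cdot QCC(f))$ is not settled here. Theorem~\ref{thm:lower} shows that it cannot be obtained by compressing a protocol to its leakage, which is how the classical bounds are proved.

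\appendix

\section{Proof of the Links Between Complexities (Lemma~\ref{lem:links})}\label{app:links}

Independent optimal inputs give $QIL(\Pi)\geq a+b$. If $\rho,\sigma$ attain the minima in Lemma~\ref{lem:radius}, then $D(\rho_x\otimes\sigma_y\|\rho\otimes\sigma)\leq a+b$ for all $x,y$, which gives the reverse inequality.

In an assisted protocol, each player can prepare the referee's share of their entangled state and send it with the message. That share alone is independent of the input, and adding $Q$ qubits raises mutual information by at most $2Q$. Hence $QIL\leq2\,QCC_{ref}$.

The bound $AQCC\leq QCC$ is the case $L=1$. Finally, take a protocol for $f^L$. For $l=L,\ldots,1$ and each prefix $z\in X^{l-1}$, let $a(z)$ be the capacity of $(\rho_{zx})_{x\in X}$, let $\mu_z$ attain it, and define $\rho_z=\E_{x\sim\mu_z}\rho_{zx}$. If $X_l$ is drawn from $\mu_{X_{<l}}$, the chain rule gives
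\begin{align*}
\log\dim A\geq I(X_1\cdots X_L;A)=\sum_l\E\,a(X_{<l})\geq\sum_la_l,\qquad a_l=\min_{z\in X^{l-1}}a(z).
\end{align*}
Define $b_l$ in the same way for Bob. For minimizing prefixes $z,z'$, the states $\rho_{zx},\sigma_{z'y}$ and the referee's $l$-th output form a protocol for $f$ with error $\epsilon$ and leakage $a_l+b_l$. Summing over $l$ gives $QCC(f^L,\epsilon)\geq L\cdot QIL(f,\epsilon)$. \qed

\section{Proofs of the Compression Lemmata}\label{app:upper}

\subsection{Replacement by a Gibbs state (Lemma~\ref{lem:gibbs})}

For a state $\tau$ and $H\in\cH$, put
\begin{align*}
\Phi(\tau,H)=(\ln2)D(\tau\|\rho)+\lambda\Tr H(\rho'-\tau).
\end{align*}
This function is continuous, convex in $\tau$ and affine in $H$, and both domains are compact and convex. By the minimax theorem it has a saddle point $(\tau,H)$. Now $\Phi(\cdot,H)$ differs from $(\ln2)D(\cdot\|\tau_H)$ by a constant, so $\tau=\tau_H$. Thus, for every $H'\in\cH$,
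\begin{align*}
\Phi(\tau_H,H')\leq\Phi(\tau_H,H)\leq\Phi(\rho',H)\leq a\ln2.
\end{align*}
Since $\cH=-\cH$, we get
\begin{align*}
(\ln2)D(\tau_H\|\rho)+\lambda\max_{H'\in\cH}|\Tr H'(\rho'-\tau_H)|\leq a\ln2.
\end{align*}
Both terms are nonnegative, and both claims follow. \qed

\subsection{The common subspace (Lemma~\ref{lem:subspace})}

Identify $A\otimes A'$ with the space of operators on $A$ under the Hilbert--Schmidt inner product. Then $\sqrt\tau$ is a purification of $\tau$.

\paragraph{Expansion.} Every $H\in\cH$ has $\|H\|\leq1$. Hence $Z=\Tr\exp(\ln\rho+\lambda H)\geq e^{-\lambda}$. The Dyson series for $\exp(\frac12\ln\rho+\frac\lambda2H)$ gives
\begin{align}\label{eq:dyson}
\sqrt{\tau_H}=Z^{-1/2}\sum_{j\geq0}\frac{(\lambda/2)^j}{j!}\,\E_t\,v_{j,t}(H),\qquad v_{j,t}(H)=\rho^{t_0}H\rho^{t_1}\cdots H\rho^{t_j},
\end{align}
where $t$ is uniform on the simplex $t_i\geq0$, $t_0+\cdots+t_j=\frac12$. We have $\|\rho^{t_i}\|_{1/t_i}=1$, so H\"older's inequality gives $\|v_{j,t}(H)\|_2\leq1$.

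\paragraph{Factorization.} We claim that for each $j,t$ there is a linear map $V_{j,t}$, independent of $H$ and of Hilbert--Schmidt norm at most $1$, such that
\begin{align}\label{eq:factor}
\text{for every }H\in\cH,\qquad v_{j,t}(H)=V_{j,t}(w)\quad\text{for some $w$ with }\|w\|_2\leq K^j.
\end{align}
Take copies $B_1,\ldots,B_j$ of $B$, and let $M_i$ be $M$ acting on $AB_i$. Define
\begin{align*}
\omega=\rho\otimes\sigma^{\otimes j},\qquad\Psi=\omega^{t_0}M_1\omega^{t_1}\cdots M_j\omega^{t_j},\qquad V_{j,t}(w)=\Tr_{B_1\cdots B_j}[\Psi(I\otimes w)].
\end{align*}
H\"older's inequality gives $\|\Psi\|_2\leq1$. As $w$ ranges over the matrix units, $V_{j,t}(w)$ ranges over the blocks of $\Psi$. The Hilbert--Schmidt norm of $V_{j,t}$ is therefore $\|\Psi\|_2\leq1$.

Put $s_i=t_0+\cdots+t_{i-1}$. An operator on $B_i$ commutes with $\rho$ and with every $M_{i'}$ for $i'\neq i$. Collecting the powers of $\sigma$ on $B_i$ next to $M_i$ gives
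\begin{align}\label{eq:psi}
\Psi=\rho^{t_0}\prod_{i=1}^j\Big(\sigma_{B_i}^{s_i}\,M_i\,\sigma_{B_i}^{1/2-s_i}\,\rho^{t_i}\Big),
\end{align}
with the factors in increasing order. Let $H=\Tr_B[M(I\otimes\xi)]$ as in~\eqref{eq:H}. Write $\xi=\sigma^{1/2}u\sigma^{1/2}$, so that $\|u\|\leq K$, and put $w_i=\sigma^{s_i}u\sigma^{1/2-s_i}$. Then $\|w_i\|_2\leq K$ by H\"older's inequality. The partial trace over $B$ is cyclic for operators acting on $B$ alone, so
\begin{align*}
\Tr_B\big[\sigma^{s_i}M\sigma^{1/2-s_i}w_i\big]=\Tr_B\big[M\,\sigma^{1/2-s_i}w_i\sigma^{s_i}\big]=\Tr_B[M(I\otimes\xi)]=H.
\end{align*}
Each $B_i$ occurs in only one factor of~\eqref{eq:psi}. Hence $w=w_1\otimes\cdots\otimes w_j$ satisfies~\eqref{eq:factor}.

\paragraph{Truncation.} Put $\ell=\lceil4\lambda\rceil$ and $R=\lceil(\ell+1)(2e)^{2\lambda}K^{2\ell}\rceil$, so that $\log R=O(\lambda\log K)$. The operator
\begin{align*}
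\Theta=\sum_{j=0}^\ell\E_t\,V_{j,t}V_{j,t}^*
\end{align*}
on $A\otimes A'$ is positive, has trace at most $\ell+1$, and does not depend on $H$. Let $\cK$ be the span of its eigenvectors with eigenvalue greater than $(\ell+1)/R$. Then $\dim\cK\leq R$.

Let $z$ be a unit vector orthogonal to $\cK$. For $j\leq\ell$, Eq.~\eqref{eq:factor} and the Cauchy--Schwarz inequality give
\begin{align*}
|\langle z,\E_t\,v_{j,t}(H)\rangle|\leq K^j\,\E_t\|V_{j,t}^*z\|_2\leq K^\ell\langle z,\Theta z\rangle^{1/2}\leq(2e)^{-\lambda}.
\end{align*}
For $j>\ell$ we use $\|v_{j,t}(H)\|_2\leq1$ and $\sum_{j>\ell}(\lambda/2)^j/j!\leq2^{-\ell}e^\lambda$. Substituting in~\eqref{eq:dyson},
\begin{align*}
|\langle z,\sqrt{\tau_H}\rangle|\leq e^{\lambda/2}\big(e^{\lambda/2}(2e)^{-\lambda}+2^{-\ell}e^\lambda\big)\leq2^{-\lambda}+2^{-\lambda}.
\end{align*}
The distance from $\sqrt{\tau_H}$ to $\cK$ is thus at most $2^{1-\lambda}$. \qed

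\subsection{Compression of one player (Lemma~\ref{lem:one})}

By Lemma~\ref{lem:radius}, choose $\rho,\sigma$ with $D(\rho_x\|\rho)\leq a$ and $D(\sigma_y\|\sigma)\leq b$ for all $x,y$. Their supports contain those of all the messages. Restricting $A$, $B$ and $M$ to these supports, we may assume that $\rho$ and $\sigma$ are invertible.

Put $K=2^{1+(b+1)/\delta^2}$ and $\lambda=(a+1)/\delta\geq2$. The set $\cH$ in~\eqref{eq:H} is compact, convex and symmetric. Let $\tau_x$ be the state that Lemma~\ref{lem:gibbs} gives for $\rho'=\rho_x$. Then $D(\tau_x\|\rho)\leq a$, which proves item~1.

Lemma~\ref{lem:substate} gives states $\tilde\sigma_y\leq K\sigma$ within trace distance $\delta$ of $\sigma_y$. Since $\Tr_B[M(I\otimes\tilde\sigma_y)]\in\cH$,
\begin{align*}
|\Tr M((\tau_x-\rho_x)\otimes\tilde\sigma_y)|\leq a/\lambda\leq\delta.
\end{align*}
Replacing $\tilde\sigma_y$ by $\sigma_y$ changes each of the two acceptance probabilities by at most $\delta$. This proves item~2. Item~3 and the dimension bound follow from Lemma~\ref{lem:subspace}, because $2^{1-\lambda}\leq1/\lambda\leq\delta$. \qed

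\section{Proofs of the Lemmata on Subgroup Membership}\label{app:lower}

\subsection{Cancelling cubes (Lemma~\ref{lem:cube})}

\paragraph{Mixtures.} We first observe that
\begin{align}\label{eq:mix}
\text{if $\nu$ is $\theta$-cancelling and $\nu'\geq\gamma\nu$ pointwise, then $\nu'$ is $\gamma\theta$-cancelling.}
\end{align}
Write $\nu'=\gamma\nu+(1-\gamma)\nu''$. Condition on the set of coordinates drawn from $\nu$ and on the cubes in the other coordinates. The functions remain odd in the free coordinates. If there are $n'$ of these, the conditional expectation has modulus at most $(1-\theta)^{n'}$. Averaging over the binomial variable $n'$ gives $(1-\gamma\theta)^n$.

\paragraph{An estimate for the Pauli group.} Let $\cP=\{\pm X^aZ^b:a,b\in\mathbb{F}_2^8\}$ be the real Pauli group on eight qubits. Let $\mu$ be the uniform distribution on pairs $(p,p')\in\cP^2$ satisfying
\begin{align}\label{eq:inv}
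p^2=p'^2=(pp')^2=I.
\end{align}
Such pairs commute, and $\mu$ is invariant under a sign change of either entry. In terms of the labels of $p$ and $p'$, Eq.~\eqref{eq:inv} says $a\cdot b=a'\cdot b'=(a+a')\cdot(b+b')=0$. For fixed $a,a'$ these are three homogeneous linear equations. A uniform pair therefore satisfies~\eqref{eq:inv} with probability at least $1/8$.

We claim that for odd $1$-bounded functions $f_1,f_2,f_3$ on $\cP^n$,
\begin{align}\label{eq:pauli}
\big|\E_{(p,p')\sim\mu^{\otimes n}}f_1(p)f_2(p')f_3(pp')\big|\leq2^{-n}.
\end{align}
First let $p,p'$ be independent and uniform in $\cP^n$. Put $N=256^n$, $\pi(p)=p_1\otimes\cdots\otimes p_n$ and $\hat f_i=\E_pf_i(p)\pi(p)$. Up to sign, the matrices $\pi(p)$ form an orthogonal basis of $N^2$ elements, each of squared norm $N$. Oddness then gives $\|\hat f_i\|_2^2\leq1/N$ and $f_i(p)=N\Tr(\hat f_i^{\,\mathsf T}\pi(p))$. Hence
\begin{align*}
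\big|\E f_1(p)f_2(p')f_3(pp')\big|=N\,\big|\Tr(\hat f_3^{\,\mathsf T}\hat f_1\hat f_2)\big|\leq N^{-1/2}=16^{-n}.
\end{align*}
Now multiply each $f_i$ by the indicator that its argument squares to the identity. This preserves oddness and imposes~\eqref{eq:inv} in every coordinate. Dividing by the probability of that event, which is at least $8^{-n}$, proves~\eqref{eq:pauli}.

\paragraph{Construction.} We have $T_1=\{\pm1\}$. Let $\nu_1$ take $g=1$ and $h_1$ uniform. The expectation in~\eqref{eq:cancel} is then zero for $n\geq1$.

Suppose that $\nu_d$ has been constructed. Embed $T_d$ in $T_{d+1}$ by $g\mapsto g\otimes I$. Odd functions restrict to odd functions, so $\nu_d$ remains $16^{-d}$-cancelling in $T_{d+1}$. Pauli matrices have integer entries and can be reduced modulo $3$. For $z\in T_d$ with $z^2=I$, define
\begin{align*}
\psi_z(p)=\frac{I+z}{2}\otimes I+\frac{I-z}{2}\otimes p\qquad(p\in\cP).
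\end{align*}
This is a homomorphism $\cP\to T_{d+1}$ with $\psi_z(-I)=z$. Its image commutes with every element of $T_d$ that commutes with $z$.

Draw independently $(g,h_1,\ldots,h_{d-1},z)\sim\nu_d$, $(p,p')\sim\mu$, and a uniform sign $\eta\in\{\pm I\}\subset\cP$. Let $\nu_{d+1}$ be the distribution of the $(d+1)$-cube
\begin{align*}
\big(g\psi_z(\eta),\,h_1,\ldots,h_{d-1},\,\psi_z(p),\,\psi_z(p')\big).
\end{align*}

\paragraph{Induction step.} Let $\Lambda$ be the expectation in~\eqref{eq:cancel} for $\nu_{d+1}$. Condition on $g,h_1,\ldots,h_{d-1},z$ in all $n$ coordinates. For $\alpha\in\{0,1\}^2$ and $u\in\cP^n$, put
\begin{align*}
\Phi_\alpha(u)=\prod_{\omega\in\{0,1\}^{d-1}}F_{\omega\alpha}\big(gh^\omega\psi_z(u)\big).
\end{align*}
The conditional expectation is $\Lambda_0=\E\,\Phi_{00}(\eta)\Phi_{10}(\eta p)\Phi_{01}(\eta p')\Phi_{11}(\eta pp')$.

For $S\subseteq[n]$, let $\Phi_\alpha^S(u)=\E_\eta\chi_S(\eta)\Phi_\alpha(\eta u)$. These functions are $1$-bounded, they sum to $\Phi_\alpha$, and they satisfy $\Phi_\alpha^S(\eta u)=\chi_S(\eta)\Phi_\alpha^S(u)$. By Parseval's identity, $\sum_S|\Phi_\alpha^S(u)|^2\leq1$ for each $u$. Expand the four factors in $\Lambda_0$. Averaging over $\eta$ and over the signs of $p$ and $p'$ removes every term in which the four sets are not equal. Thus
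\begin{align*}
\Lambda_0=\sum_S\Phi_{00}^S(I)\,\lambda_S,\qquad\lambda_S=\E\,\Phi_{10}^S(p)\Phi_{01}^S(p')\Phi_{11}^S(pp').
\end{align*}
Fixing the coordinates outside $S$ and applying~\eqref{eq:pauli} gives $|\lambda_S|\leq2^{-|S|}$. Also,
\begin{align*}
\sum_S|\lambda_S|\leq\E\sum_S|\Phi_{10}^S(p)|\,|\Phi_{01}^S(p')|\leq1.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
|\Lambda_0|^2\leq\sum_S2^{-|S|}|\Phi_{00}^S(I)|^2=\E_{\eta,\eta'}\Phi_{00}(\eta)\overline{\Phi_{00}(\eta\eta')},
\end{align*}
where each coordinate of $\eta'$ is independently $-I$ with probability $1/4$ and $I$ otherwise.

Now average over the conditioned variables. The right side becomes an expectation of the form~\eqref{eq:cancel}, for the odd functions $F_{\omega00}$ and $\overline{F_{\omega00}}$ and the distribution $\nu'$ of the $d$-cube
\begin{align*}
\big(g\psi_z(\eta),\,h_1,\ldots,h_{d-1},\,\psi_z(\eta')\big).
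\end{align*}
With probability $1/8$ we have $\eta=I$ and $\eta'=-I$, and this cube is then the original sample from $\nu_d$. Hence $\nu'\geq\nu_d/8$. By~\eqref{eq:mix},
\begin{align*}
|\Lambda|\leq(\E|\Lambda_0|^2)^{1/2}\leq(1-16^{-d}/8)^{n/2}\leq(1-16^{-d-1})^n,
\end{align*}
which completes the induction. \qed

\subsection{Discrepancy (Lemma~\ref{lem:disc})}

Fix $U$. Apply the Cauchy--Schwarz inequality once for each $i$, duplicating $v_i$ and eliminating $\phi_i$, as in Ref.~\cite{BNS92}. This bounds the $2^c$-th power of the supremum by
\begin{align*}
\E_{v^0,v^1\in U^c}\prod_{\omega\in\{0,1\}^c}F_\omega\big(v_1^{\omega_1}\cdots v_c^{\omega_c}\big).
\end{align*}
Here the superscripts select one of the two copies, and $F_\omega$ is $F$ or $\overline F$ according to the parity of $\omega$. The group $U$ is abelian and all its elements square to the identity. Hence $g=v_1^0\cdots v_c^0$ and $h_i=v_i^0v_i^1$ are independent and uniform in $U$, and the argument of $F_\omega$ is $gh^\omega$.

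After averaging over $U$, the $n$ coordinates of $(g,h)$ are independent cubes with a common distribution $\nu'$. The subgroup generated by a $c$-cube has order at most $2^{c+1}$, so resampling from it returns that cube with probability at least $2^{-(c+1)^2}$. Thus $\nu'\geq2^{-(c+1)^2}\nu_c$. By Lemma~\ref{lem:cube} and~\eqref{eq:mix}, $\nu'$ is $2^c\kappa$-cancelling. Jensen's inequality bounds the quantity in the lemma by $(1-2^c\kappa)^{n/2^c}\leq2^{-\kappa n}$. \qed

\subsection{The protocols (Lemma~\ref{lem:protocol})}

Let $g\mapsto R_g$ be the regular representation of $G$. For a subgroup $\Gamma$, put $\rho_\Gamma=|G|^{-1}\sum_{h\in\Gamma}R_h$. This is a normalized real projector of rank $|G|/|\Gamma|$, so $D(\rho_\Gamma\|I/|G|)=\log|\Gamma|\leq cr$. Moreover, $\Tr\rho_\Gamma R_g$ is $1$ if $g\in\Gamma$ and $0$ otherwise. The test $(2I+R_g+R_g^*)/4$ therefore passes with probability $1$ or $\frac12$, respectively.

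Alice sends $w=\lceil\log(2/\epsilon)\rceil$ copies of each $\rho_{\Gamma_j}$, and Bob sends $(j,g)$. The referee accepts if all copies of the selected state pass. The error is at most $\epsilon/2$. By Lemmata~\ref{lem:radius} and~\ref{lem:links}, the leakage is at most $wqcr+\lceil\log(q|G|)\rceil$.

Alice's whole message is a normalized real projector $P$ of relative rank at least $2^{-wqcr}$. In the assisted model, she measures $\{P,I-P\}$ on her halves of $\lceil2^{wqcr}\ln(2/\epsilon)\rceil$ maximally entangled states and sends the index of a success. The referee's corresponding half is then the required message. The probability that there is no success is at most $\epsilon/2$.

Finally, each subgroup has a generating set of size at most $cr$. Sending both inputs therefore takes at most $(qcr+1)\lceil\log(q|G|)\rceil\leq k^2$ bits. \qed

\subsection{Lower bound on Alice's message (Lemma~\ref{lem:hard})}

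Suppose that Alice sends $Q$ qubits. Repeat the protocol independently $w=O(\log(qs))$ times and take a majority for each instance, so that the error per instance is at most $1/(64(qs)^2)$. Alice's message $\rho$ now has dimension $N=2^{wQ}$. For fixed shared randomness, Bob's inputs determine a measurement on this message. We write its outcomes as vectors in $\{\pm1\}^L$, with $+1$ meaning membership.

\paragraph{The inputs.} Independently for each $(j,l)\in[q]\times[L]$, draw a subgroup $U^{jl}\leq T^m$ as a product of $m$ independent samples from $\cU$. Then draw independent uniform elements $v^{jl}_{i,u}\in U^{jl}$ for $i\in[c]$ and $u\in[r]$. Write $\bar v$ for the class of $v\in T^m$ in $G_0$, and $\mathbf b_{i,u}$ for the standard basis of $\mathbb{Z}_2^{cr}$. Alice's $j$-th subgroup in instance $l$ is
\begin{align*}
\Gamma^{jl}=\big\langle(\bar v^{jl}_{i,u},\mathbf b_{i,u}):i\in[c],\,u\in[r]\big\rangle.
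\end{align*}
Its generators commute and have order two, so its projection to $\mathbb{Z}_2^{cr}$ is an isomorphism. In particular, it is a valid input. For $e\in[r]^c$, put
\begin{align*}
y_e^{jl}=\prod_{i=1}^cv^{jl}_{i,e_i},\qquad\mathbf b_e=\sum_{i=1}^c\mathbf b_{i,e_i}.
\end{align*}
Then $(\bar y_e^{jl},\mathbf b_e)\in\Gamma^{jl}$ and $(-\bar y_e^{jl},\mathbf b_e)\notin\Gamma^{jl}$.

Fix a function $\sgn:G_0\to\{\pm1\}$ with $\sgn(-g)=-\sgn(g)$. Put $[g]=\sgn(g)g$, so that $[-g]=[g]$. In \emph{query} $(e,j)$, Bob's input in instance $l$ is $(j,([\bar y_e^{jl}],\mathbf b_e))$. The correct answer is $\zeta_{ejl}=\sgn(\bar y_e^{jl})$. The corresponding measurement $\{M^{ej}_z\}_{z\in\{\pm1\}^L}$ depends on the sampled elements only through $([\bar y_e^{jl}])_{l\in[L]}$.

\paragraph{Asking all the queries.} Let $\mathcal B\subseteq\{\pm1\}^L$ consist of the vectors with at most $L/16$ negative entries. Define
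\begin{align*}
E_{ej}=\sum_z\mathbf 1_{\mathcal B}(z\zeta_{ej})M_z^{ej},\qquad W=\prod_{e\in[r]^c}\prod_{j\in[q]}E_{ej},
\end{align*}
where $z\zeta_{ej}$ is the coordinatewise product and the factors of $W$ are in lexicographic order. We have $0\leq E_{ej}\leq I$, and $\Tr\rho(I-E_{ej})$ is the probability that more than $L/16$ answers to the query are wrong. By Markov's inequality, its average is at most $1/(4(qs)^2)$. We can therefore fix the shared randomness so that
\begin{align*}
\E\sum_{e,j}\Tr\rho(I-E_{ej})\leq\frac1{4qs}.
\end{align*}
From now on, expectations are over the sampled inputs. Telescoping the product gives
\begin{align*}
\|(I-W)\sqrt\rho\|_2\leq\sum_{e,j}\|(I-E_{ej})\sqrt\rho\|_2\leq\sum_{e,j}\sqrt{\Tr\rho(I-E_{ej})}.
\end{align*}
By the Cauchy--Schwarz inequality, the expectation of the right side is at most $\frac12$. Hence $\E\|W\|_2\geq\E\|W\sqrt\rho\|_2\geq\frac12$, and
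\begin{align}\label{eq:large}
\E\Tr W^*W\geq\tfrac14.
\end{align}

\paragraph{Fourier expansion.} Let $t=Lqs$ be the number of triples $(e,j,l)$. On $\{\pm1\}^t$, define $\beta(z)=\prod_{e,j}\mathbf 1_{\mathcal B}(z_{ej})$, and write $\beta=\sum_\alpha\hat\beta(\alpha)\chi_\alpha$, where $\alpha$ ranges over sets of triples. Then
\begin{align*}
W=\sum_\alpha\hat\beta(\alpha)W_\alpha,\qquad W_\alpha=\prod_eW_\alpha^e,\qquad W_\alpha^e=\prod_j\Big(\chi_{\alpha_{ej}}(\zeta_{ej})\sum_z\chi_{\alpha_{ej}}(z)M_z^{ej}\Big),
\end{align*}
with $\alpha_{ej}=\{l:(e,j,l)\in\alpha\}$. Each $W_\alpha^e$ is a contraction. The binary entropy of $1/16$ is less than $3/8$, so $|\mathcal B|\leq2^{3L/8}$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:beta}
\sum_\alpha\hat\beta(\alpha)^2\leq2^{-5t/8},\qquad\Big(\sum_\alpha|\hat\beta(\alpha)|\Big)^2\leq2^t.
\end{align}
We split the sum $\E\Tr W^*W=\sum_{\alpha,\alpha'}\hat\beta(\alpha)\hat\beta(\alpha')\,\E\Tr W_{\alpha'}^*W_\alpha$ according to the size of $\alpha\triangle\alpha'$.

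\paragraph{Close pairs.} There are at most $2^{3t/8}$ sets of size at most $t/16$. For a fixed value of $\alpha\triangle\alpha'$, the sum of $|\hat\beta(\alpha)\hat\beta(\alpha')|$ is at most $\sum_\alpha\hat\beta(\alpha)^2$. Each trace has modulus at most $N$. The pairs with $|\alpha\triangle\alpha'|\leq t/16$ therefore contribute at most $N2^{-t/4}$.

\paragraph{Far pairs.} Suppose $|\alpha\triangle\alpha'|>t/16$. There is an $e\in[r]^c$ for which
\begin{align*}
J=\{(j,l):(e,j,l)\in\alpha\triangle\alpha'\}
\end{align*}
has size at least $Lq/16$. Condition on everything sampled for the pairs outside $J$. Put $U=\prod_{(j,l)\in J}U^{jl}$ and $v_i=(v^{jl}_{i,e_i})_{(j,l)\in J}\in U$.

For each $i\in[c]$, the indices $e'<e$ that first differ from $e$ in position $i$ form an interval in the lexicographic order. The same is true of the indices $e'>e$. The product of the $W_\alpha^{e'}$ over either interval does not depend on $v_i$, because $e'_i\neq e_i$. Thus $W_\alpha$ is an ordered product of $2c+1$ contractions. The middle one is $W_\alpha^e$, and each of the others omits one of $v_1,\ldots,v_c$. The same holds for $W_{\alpha'}$.

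Expand $\Tr W_{\alpha'}^*W_\alpha$ in matrix entries. This gives $N^{4c+2}$ terms, each of the form
\begin{align*}
F(v_1\cdots v_c)\prod_{i=1}^c\phi_i,
\end{align*}
where $\phi_i$ is $1$-bounded and does not depend on $v_i$. Here $F$ is the product of an entry of $(W^e_{\alpha'})^*$ and an entry of $W_\alpha^e$, viewed as a function of $(y_e^{jl})_{(j,l)\in J}=v_1\cdots v_c$.

The function $F$ is $1$-bounded. It is defined on all of $T^{m|J|}$ and does not depend on $U$, since the protocol specifies a measurement for every input of Bob. It equals $\prod_{(j,l)\in J}\sgn(\bar y_e^{jl})$ times a function of the $[\bar y_e^{jl}]$, so it is odd in each of its $m|J|$ coordinates. The remaining sampled elements occur only in the $\phi_i$, and given $U$ they are independent of $v_1,\ldots,v_c$. Lemma~\ref{lem:disc} now gives
\begin{align*}
|\E\Tr W_{\alpha'}^*W_\alpha|\leq N^{4c+2}\,2^{-\kappa m|J|}\leq N^{4c+2}\,2^{-2t},
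\end{align*}
where we used $\kappa m=32s$. By~\eqref{eq:beta}, all the far pairs together contribute at most $N^{4c+2}2^{-t}$.

\paragraph{Combining the bounds.} With~\eqref{eq:large}, we obtain
\begin{align*}
\tfrac14\leq N2^{-t/4}+N^{4c+2}2^{-t}\leq2N^{4c+2}2^{-t/4}.
\end{align*}
Since $t\geq24$, this gives $(4c+2)wQ\geq t/4-3\geq t/8$. Substituting $t=Lqs$ and $w=O(\log(qs))$ proves the lemma. \qed

\end{document}
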